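# The Price of Lipschitz-Resilience in Generalized Bradley-Terry Models with a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that turn paired comparisons into scores should be accurate, and should not overreact to a few bad comparisons. For generalized Bradley-Terry (GBT) models with a Gaussian prior of variance $\sigma^2$, it is known that $\Delta$ edits move the maximum a posteriori (MAP) scores by at most $4\sqrt2\,r_{\max}\sigma^2\Delta$, where $r_{\max}$ is the largest possible comparison. We determine how far this can be improved by estimators whose normalized mean-square error, under the model, is within $\varepsilon$ of the Bayes optimum on every comparison graph. For every root law, bounded or not, we construct such an estimator that moves by at most $(4+o(1))\,\sigma\sqrt{\Delta\log(1/\varepsilon)}$ on all inputs, as $\varepsilon\to0$. In the worst case over root laws, no estimator improves the constant $4$ for a single edit. Our optimal estimator is not claimed to be monotone or efficiently computable. For sufficiently precise Gaussian comparisons, we also show that every convex pairwise loss with a quadratic regularizer needs a resilience constant $\Omega(\sigma\varepsilon^{-1/4})$, whereas a monotone polynomial-time estimator achieves $O(\sigma\log(1/\varepsilon))$.

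## 1 Introduction

Players, videos and language models are routinely scored from comparisons. Some of these comparisons are mistaken or malicious. One therefore wants a guarantee, valid for every dataset, that editing a few comparisons barely changes the scores.

Fageot, Farhadkhani, Hoang and Villemaud (2024) call this guarantee *Lipschitz-resilience*. They introduced the GBT models, each specified by the *root law* of a comparison between equally good alternatives, and proved that the MAP estimator has resilience constant at most $4\sqrt2\,r_{\max}\sigma^2$. This bound is quadratic in the scale $\sigma$ of the scores, and it is void for unbounded comparisons. Indeed, they showed that the MAP is not resilient in the Gaussian and Poisson models.

Are these limitations intrinsic, or do they come from the estimator? A constant estimator is perfectly resilient, so the question only makes sense together with accuracy. We ask how much accuracy must be given up to reach a given resilience constant.

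### Contributions

We measure accuracy by the *excess error*. This is the normalized mean-square error minus that of the Bayes-optimal estimator, on the worst comparison graph, when scores and comparisons are drawn from the model. Resilience is required on all inputs. Write $\ell=L/\sigma$ for a resilience constant $L$.

First, for every root law and every $\ell\ge6$, we construct an estimator that moves by at most $L\sqrt\Delta$ under $\Delta$ edits and has excess error at most $2\ell^2e^{-\ell^2/16}$ (Theorem 1). For instance, $L=15\sigma$ costs less than $10^{-3}$ in every GBT model and on every graph. At fixed accuracy, this replaces $r_{\max}\sigma^2\Delta$ by $\sigma\sqrt\Delta$. The estimator is explicit, but we prove neither monotonicity nor efficient computability for it.

Second, we show that the exponent is exact in the worst case over root laws. For every large $\ell$, there is a win/tie/loss model in which every $L$-Lipschitz-resilient estimator has excess error $\Omega(\ell^{-3}e^{-\ell^2/16})$ (Theorem 2). The price of resilience is also $e^{-\Theta(\ell^2)}$ for each root law that satisfies an explicit condition on its cumulant-generating function (Theorem 3).

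Third, we show that the optimal trade-off cannot be reached by redesigning the convex loss. For sufficiently precise Gaussian comparisons, any convex pairwise loss with a quadratic regularizer pays $\Omega(\ell^{-4})$ (Theorem 4). In the same regime, an estimator that is monotone and runs in polynomial time pays only $e^{-\Omega(\ell)}$ (Theorem 5).

### Related Works

GBT models contain those of Bradley and Terry (1952) and Davidson (1970). They have been extended to embeddings (Fageot et al. 2025) and to mixtures of ratings and comparisons (Fageot et al. 2026). The latter paper gives the most recent resilience bound for this family that we know of. It is again proportional to the prior variance, to the largest comparison and to the number of edits. We know of no earlier lower bound on resilience that applies to all accurate estimators in these models.

Stability has been weighed against accuracy in other problems. Chakraborty, Luo and Barber (2026) study minimax risk under a bound on the effect of one data point. Iverson et al. (2026) prove sensitivity lower bounds for Gaussian mean estimation, in which a square root of the number of edits also appears. Closest in aim, Chen et al. (2026) approximate the posterior mean robustly and privately in Gaussian mean estimation and linear regression. In our setting, the posterior is generally not Gaussian and the design is an arbitrary graph.

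We borrow several tools. Extending a statistic from the inputs on which it is stable is a standard method in differential privacy (Blocki et al. 2013; Kasiviswanathan et al. 2013). Our formula is a penalized form of the extension theorems of Kirszbraun (1934) and Minty (1970). Comparing two datasets through a common sub-dataset is familiar in robust statistics (Steinhardt, Charikar and Valiant 2018). Lemma 1 builds on the derivation of Gaussian concentration from Prékopa-type inequalities (Prékopa 1973; Maurey 1991). Theorem 5 uses nested intervals in the spirit of Lepski (1990), and level-set arguments familiar from total-variation denoising.

### Outline

Section 2 defines the price of resilience. Sections 3 and 4 bound it from above and below. Section 5 treats convex and monotone estimators, Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 GBT Models and the Price of Resilience

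### The Setting

Let $\mathcal A$ be a set of $A$ alternatives. A *comparison matrix* $R$ consists of a possibly empty graph $\mathcal C$ on $\mathcal A$ and of values $r_{ab}=-r_{ba}$ on its edges. Positive values favor $a$. For $x\in\mathbb R^A$, we write $x_{ab}=x_a-x_b$ and $x(S)=\sum_{a\in S}x_a$. The norm $\|\cdot\|$ is Euclidean.

A *root law* $f$ is a symmetric probability law on $\mathbb R$, other than $\delta_0$, with finite exponential moments. Comparisons take values in its support, whose supremum is $r_{\max}$. Its cumulant-generating function $\Phi_f(\theta)=\log\int e^{r\theta}f(dr)$ is even and convex.

Given a graph $\mathcal C$, the $f$-GBT model draws scores $\Theta=(\theta_a)\sim\mathcal N(0,\sigma^2I)$, then independent comparisons with laws
$$p(dr_{ab}\mid\Theta)=e^{r_{ab}\theta_{ab}-\Phi_f(\theta_{ab})}f(dr_{ab}).$$
The posterior density is proportional to
$$\exp\Big(-\frac{\|\theta\|^2}{2\sigma^2}-H_R(\theta)\Big),\qquad H_R(\theta)=\sum_{\{a,b\}\in\mathcal C}\big(\Phi_f(\theta_{ab})-r_{ab}\theta_{ab}\big),$$
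where $H_R$ is convex. Its mean $m(R)$ is the Bayes-optimal estimator for the squared error.

### Resilience and Excess Error

An *estimator* $\widehat\Theta$ consists, for each $A$, of a Borel map from comparison matrices to $\mathbb R^A$. Let $\Delta(R,R')$ be the number of unordered pairs whose comparison must be added, removed or changed to turn $R$ into $R'$. This is a metric.

**Definition 1** (Fageot et al. 2024). An estimator is *$L$-Lipschitz-resilient* if $\|\widehat\Theta(R)-\widehat\Theta(R')\|\le L\,\Delta(R,R')$ for all $R,R'$.

**Definition 2.** The *excess error* of an estimator is
$$\mathrm{Exc}(\widehat\Theta)=\sup_{A,\,\mathcal C}\frac{\mathbb E\|\widehat\Theta(R)-\Theta\|^2-\mathbb E\|m(R)-\Theta\|^2}{A\sigma^2}=\sup_{A,\,\mathcal C}\frac{\mathbb E\|\widehat\Theta(R)-m(R)\|^2}{A\sigma^2}.$$
The *price of resilience* $\mathcal E_{f,\sigma}(L)$ is the infimum of $\mathrm{Exc}$ over all $L$-Lipschitz-resilient estimators.

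The normalization is $A\sigma^2=\mathbb E\|\Theta\|^2$. Dividing scores by $\sigma$ and multiplying comparisons by $\sigma$ gives a GBT model with $\sigma=1$. This preserves excess errors and turns $L$ into $\ell=L/\sigma$. We state the theorems for general $\sigma$, and take $\sigma=1$ in constructions and proofs.

## 3 Resilient Estimators for All Root Laws

### Revealing a Few Scores

One comparison can affect arbitrarily many posterior means. However, it cannot say more than the exact scores of its two endpoints. The following lemma bounds the effect of revealing $k$ exact scores on the entire vector of means.

**Lemma 1.** *Let $\Theta$ have density proportional to $e^{-\|\theta\|^2/2-H(\theta)}$, with $H:\mathbb R^A\to\mathbb R$ convex. For every set $U$ of $k$ coordinates and every $\eta\in(0,1)$,*
$$\mathbb E\exp\Big(\frac{1-\eta}{2}\,\big\|\mathbb E[\Theta\mid\Theta_U]-\mathbb E\Theta\big\|^2\Big)\le\eta^{-k}.$$

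Neither $A$ nor $H$ appears in the bound. This is why our guarantee depends neither on the graph nor on the root law.

For $U\subset\mathcal A$, let $R^{-U}$ be $R$ without the comparisons that have both endpoints in $U$. Given $\kappa\ge2$, define the *instability* of $R$ as
$$Z(R)=\max_{U\subset\mathcal A}\Big\{\tfrac12\|m(R)-m(R^{-U})\|^2-\kappa|U|\Big\}\ge0.$$

**Proposition 1.** *For all comparison matrices $R,T$ on $\mathcal A$,*
$$\|m(R)-m(T)\|^2\le16\kappa\,\Delta(R,T)+4Z(R)+4Z(T).\tag{1}$$
*If $R$ is drawn from the model on any graph, then $\mathbb E Z(R)$ and $\mathbb P(Z(R)>0)$ are both at most $2A\kappa e^{1-\kappa}$.*

### The Resilience Guarantee

Take $\kappa=\ell^2/16$ and define
$$\Theta^\circ(R)=\arg\min_{x\in\mathbb R^A}\ \sup_T\Big\{\|x-m(T)\|^2-\ell^2\Delta(R,T)-4Z(T)\Big\},\tag{2}$$
where $T$ ranges over all comparison matrices on $\mathcal A$. Thus $\Theta^\circ(R)$ is a center of the posterior means of the datasets from which $R$ could have been edited, with distant or unstable datasets discounted.

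**Theorem 1.** *For every root law $f$, every $\sigma>0$ and every $\ell=L/\sigma\ge6$, the estimator $\Theta^\circ$ is well defined and satisfies*
$$\|\Theta^\circ(R)-\Theta^\circ(R')\|\le L\sqrt{\Delta(R,R')}\quad\text{for all }R,R',\qquad\mathrm{Exc}(\Theta^\circ)\le2\ell^2e^{-\ell^2/16}.$$
*Moreover, under the model on any graph, $\Theta^\circ(R)=m(R)$ with probability at least $1-A\ell^2e^{-\ell^2/16}$.*

Since $\Delta$ is an integer, $\Theta^\circ$ is in particular $L$-Lipschitz-resilient. Hence bounded comparisons are not needed to combine resilience with near-optimal accuracy.

## 4 Lower Bounds for All Estimators

From now on, $c_0$, $C_0$ and $\ell_0$ denote suitable positive universal constants, with $\ell_0\ge6$.

### The Exact Exponent

**Theorem 2.** *For every $\sigma>0$ and $\ell=L/\sigma\ge\ell_0$, there is a root law $f$ supported on three points, depending on $\sigma$ and $\ell$, such that*
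$$\mathcal E_{f,\sigma}(L)\ge c_0\,\ell^{-3}e^{-\ell^2/16}.$$

The example is a round-robin tournament in Davidson's model. Ties are so frequent that, with constant probability, exactly one game is decisive. That game identifies both the best and the worst alternative, and one edit exchanges them.

Since $\mathcal E_{f,\sigma}$ is non-increasing, Theorems 1 and 2 give the following.

**Corollary 1.** *Let $L^*(\varepsilon)$ be the infimum of the $L$ such that $\mathcal E_{f,\sigma}(L)\le\varepsilon$ for every root law $f$. As $\varepsilon\to0$,*
$$L^*(\varepsilon)=(4+o(1))\,\sigma\sqrt{\log(1/\varepsilon)}.$$

*Remark.* The growth in $\sqrt\Delta$ is also necessary. Let $R$ be drawn on a perfect matching with $\Delta$ edges. Then $\mathbb E\|m(R)\|^2=2\Delta v\sigma^2$ for some $v>0$ that depends only on $f$ and $\sigma$, while $m(\emptyset)=0$. By the triangle inequality in $L^2$, an estimator with excess error $\varepsilon<v/4$ moves by at least $\sigma\sqrt{2\Delta}\,(\sqrt v-2\sqrt\varepsilon)$ between $\emptyset$ and some such $R$.

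### A Given Root Law

The same Gaussian decay holds, up to the constant in the exponent, whenever comparisons are informative enough.

**Theorem 3.** *If $\ell=L/\sigma\ge\ell_0$ and $\Phi_f(L)\ge65\,\ell^2$, then $\mathcal E_{f,\sigma}(L)\ge e^{-72\ell^2}$.*

The proof considers a newcomer who beats a previously undefeated champion.

## 5 Convexity and Monotonicity

In this section the root law is $\mathcal N(0,\sigma_0^2)$, and $\nu=1/(\sigma\sigma_0)$ is the relative noise level. For $\sigma=1$, completing the square gives
$$y_{ab}:=r_{ab}/\sigma_0^2=\theta_{ab}+\nu\xi_{ab},$$
where the $\xi_{ab}$, one per edge, are standard Gaussians independent of each other and of $\Theta$.

### A Lower Bound for Convex Models

**Definition 3.** A *convex model* is an estimator of the form
$$\widehat\Theta(R)=\arg\min_x\ \frac{\|x\|^2}{2\sigma^2}+\sum_{\{a,b\}\in\mathcal C}\lambda(r_{ab},x_{ab}),$$
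where each $\lambda(r,\cdot):\mathbb R\to\mathbb R$ is convex and $\lambda(r,z)=\lambda(-r,-z)$. The loss $\lambda$ may depend on $A$, $\sigma$ and $\sigma_0$.

Rescaling $\lambda$ changes the regularization strength. This class therefore contains the GBT MAP estimator for any assumed root law and prior variance. It also contains Huber losses, and allows comparisons to be symmetrically clipped or discretized first.

**Theorem 4.** *For the Gaussian root law and $\ell=L/\sigma\ge1$, every $L$-Lipschitz-resilient convex model has excess error at least $c_0\ell^{-4}-2\nu^2$.*

An accurate convex model must let one comparison hold two large groups apart. By convexity, an adversary can reuse that comparison to displace smaller groups.

### A Monotone Estimator

Following Fageot et al. (2024), write $R\le_aR'$ if the two matrices have the same graph, $r_{ab}\le r'_{ab}$ for all neighbors $b$ of $a$, and all comparisons not involving $a$ coincide. An estimator is *increasing* if $R\le_aR'$ implies $\widehat\theta_a(R)\le\widehat\theta_a(R')$.

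Fix a total order on all pairs, and let $\mathcal F$ be the minimum spanning forest of $\mathcal C$ for this order. For an integer $J\ge1$ and $1\le j\le J$, let
$$x^j=\arg\min_x\ \tfrac12\|x\|^2+2^j\sum_{\{a,b\}\in\mathcal F}|x_{ab}-y_{ab}|.$$
Set $t_j=3J\,2^{-j}$ and $G^0=0$, and combine these $J$ estimates by
$$G^j_a=\mathrm{median}\big(x^j_a,\ G^{j-1}_a-3t_j,\ G^{j-1}_a+3t_j\big).$$
Computing $G^J$ takes one spanning forest and $J$ convex quadratic programs.

**Theorem 5.** *For the Gaussian root law, the estimator $G^J$ is increasing and satisfies*
$$\|G^J(R)-G^J(R')\|\le12J\sigma\sqrt{\Delta(R,R')}\quad\text{for all }R,R',\qquad\mathrm{Exc}(G^J)\le C_0\big(J^24^{-J}+8^J\nu\big).$$

For large $J$ and $\nu\le32^{-J}$, the excess error is $O(J^24^{-J})$, whereas every convex model with the same resilience constant pays $\Omega(J^{-4})$.

## 6 Examples of GBT Models

Theorems 1 and 3 give $\mathcal E_{f,\sigma}(L)=e^{-\Theta(\ell^2)}$ in the following regimes.

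| Root law | Growth of $\Phi_f(\theta)$ | Regime |
|---|---|---|
| Bounded (binary, $K$-nary, uniform, beta) | $\sim r_{\max}\theta$ | $\sigma$ large depending on $f$, and $\ell_0\le\ell\le r_{\max}\sigma/130$ |
| Gaussian | $\sigma_0^2\theta^2/2$ | $\sigma^2\sigma_0^2\ge130$ and $\ell\ge\ell_0$ |
| Symmetric Poisson | exponential | any $\sigma$, and $\ell$ large depending on $f$ and $\sigma$ |

The first row also shows when the order $r_{\max}\sigma^2$ of the known bound is unavoidable. For large $\sigma$, an excess error below $e^{-r_{\max}^2\sigma^2/200}$ forces $L>r_{\max}\sigma^2/130$. Conversely, Theorem 1 gives a smaller order as soon as $\log(1/\varepsilon)=o(r_{\max}^2\sigma^2)$.

## 7 Conclusion and Future Perspective

Under a Gaussian prior, the worst-case price of $L$-Lipschitz-resilience in GBT models is $e^{-L^2/16\sigma^2}$, up to factors polynomial in $L/\sigma$. Convex pairwise losses with a quadratic regularizer do not attain this trade-off in general.

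Two questions remain. We obtained exponential decay together with monotonicity and polynomial running time only for very precise Gaussian comparisons, and with an exponent linear in $L/\sigma$. We do not know whether these two properties are compatible with the optimal trade-off for all root laws. We also do not know the exact exponent for a given root law, such as the binary or uniform one.

# Appendix

Throughout, $\sigma=1$, so that $L=\ell$. We write $Q(t)=\mathbb P(\mathcal N(0,1)>t)$ and recall that $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$.

## A Proofs of Lemma 1 and Proposition 1

We use Prékopa's theorem: integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Proof of Lemma 1.** The case $k=0$ is trivial. Write $\theta=(x,z)$ with $x=\theta_U$. Let $\pi$ be the density of $\Theta$, $\mu$ its mean, and $p$ the density of $\Theta_U$. Set $Y(x)=\mathbb E[\Theta\mid\Theta_U=x]-\mu$ and $\alpha=1-\eta$. For $h\in\mathbb R^A$, define
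$$g(x,h)=\int e^{\langle h,\theta-\mu\rangle-\|h\|^2/2}\,\pi(\theta)\,dz.$$
The integrand is proportional to $\exp(-\|\theta-h\|^2/2-\langle h,\mu\rangle-H(\theta))$, which is jointly log-concave in $(\theta,h)$. Hence $g$ is log-concave, and so is $M(h)=\int g(x,h)\,dx$. Since $M(0)=1$ and $\nabla M(0)=0$, we have $M\le1$.

We have $g(x,0)=p(x)$, and Jensen's inequality gives $g(x,Y(x))\ge p(x)e^{\|Y(x)\|^2/2}$. By log-concavity, for all $x,x'\in\mathbb R^k$,
$$p(x)^\alpha e^{\alpha\|Y(x)\|^2/2}\,p(x')^\eta\le g\big(\alpha x+\eta x',\,\alpha Y(x)\big).$$
Integrating over $x'$ gives
$$p(x)^\alpha e^{\alpha\|Y(x)\|^2/2}\int p^\eta\le\eta^{-k}M(\alpha Y(x))\le\eta^{-k}.$$
In particular, $0<\int p^\eta<\infty$. Multiply by $p(x)^\eta$, integrate over $x$, and divide by $\int p^\eta$. This yields $\int p\,e^{\alpha\|Y\|^2/2}\le\eta^{-k}$. ∎

**Proof of Proposition 1.** Set $D_U(R)=\frac12\|m(R)-m(R^{-U})\|^2$. Let $U$ be the set of endpoints of the pairs on which $R$ and $T$ differ. Then $R^{-U}=T^{-U}$ and $|U|\le2\Delta(R,T)$. Inequality (1) follows from
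$$\|m(R)-m(T)\|^2\le4D_U(R)+4D_U(T)\le4Z(R)+4Z(T)+8\kappa|U|.$$

Now fix a graph and any set $U$. Given $\Theta$, the comparisons inside $U$ are independent of $R^{-U}$, and their law depends only on $\Theta_U$. Thus $\mathbb E[\Theta\mid R,\Theta_U]=\mathbb E[\Theta\mid R^{-U},\Theta_U]$, and
$$m(R)-m(R^{-U})=\mathbb E\Big[\,\mathbb E[\Theta\mid R^{-U},\Theta_U]-m(R^{-U})\ \Big|\ R\,\Big].$$
Take $\eta=1/\kappa$ and $\alpha=1-\eta\ge1/2$. Jensen's inequality, followed by Lemma 1 for the posterior given $R^{-U}$, gives $\mathbb Ee^{\alpha D_U}\le\kappa^{|U|}$. Therefore
$$\mathbb Ee^{\alpha(D_U-\kappa|U|)}\le q^{|U|},\qquad q=\kappa e^{1-\kappa}.$$
Summing over $U$ gives $\mathbb Ee^{\alpha Z}\le(1+q)^A$, so $\mathbb EZ\le Aq/\alpha\le2Aq$.

Markov's inequality and a union bound over nonempty $U$ give $\mathbb P(Z>0)\le(1+q)^A-1$. This is at most $2Aq$ if $Aq\le1$. If $Aq>1$, the claimed bound is trivial. ∎

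## B Proof of Theorem 1

Let $P_R(x)$ be the supremum in (2). Note that $\kappa=\ell^2/16\ge2$.

*Existence.* Taking $U=\mathcal A$ gives $4Z(T)\ge2\|m(T)\|^2-4\kappa A$. Hence $P_R(x)\le2\|x\|^2+4\kappa A$ is finite. Moreover, $P_R(x)-\|x\|^2$ is a supremum of affine functions, so it is convex. Thus $P_R$ has a unique minimizer, and
$$P_R(x)\ge P_R(\Theta^\circ(R))+\|x-\Theta^\circ(R)\|^2\quad\text{for all }x.\tag{3}$$

*Measurability.* Fix $x$ and the graph of $R$. We may compute $P_R(x)$ as a supremum over all ways of overwriting a set $S$ of pairs by prescribed values or deletions, with $|S|$ in place of $\Delta(R,T)$. Each term is continuous in the entries of $R$, because $m$ and $Z$ are. So $P_R(x)$ is lower semicontinuous in $R$, and it is continuous in $x$. For a closed ball $B$, the condition $\Theta^\circ(R)\in B$ reads $\inf_BP_R=\inf P_R$. Both infima can be taken over countable sets, so $\Theta^\circ$ is Borel.

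*Resilience.* The triangle inequality for $\Delta$ gives $|P_R-P_{R'}|\le\ell^2\Delta(R,R')$ everywhere. Let $x=\Theta^\circ(R)$ and $x'=\Theta^\circ(R')$. Applying (3) to both matrices,
$$2\|x-x'\|^2\le P_R(x')-P_R(x)+P_{R'}(x)-P_{R'}(x')\le2\ell^2\Delta(R,R').$$

*Accuracy.* By (1), $P_R(m(R))\le4Z(R)$. Choosing $T=R$ gives $P_R(x)\ge\|x-m(R)\|^2-4Z(R)$ for all $x$. With (3), we obtain
$$4Z(R)\ge P_R(m(R))\ge2\|\Theta^\circ(R)-m(R)\|^2-4Z(R).$$
Thus $\|\Theta^\circ(R)-m(R)\|^2\le4Z(R)$. By Proposition 1, the excess error is at most $8\kappa e^{1-\kappa}=\frac e2\ell^2e^{-\ell^2/16}$, and
$$\mathbb P(\Theta^\circ(R)\ne m(R))\le\mathbb P(Z>0)\le\tfrac e8A\ell^2e^{-\ell^2/16}.\qquad∎$$

## C Proof of Theorem 2

Let $t=(\ell+1/\ell)/(2\sqrt2)$ and $A=\lceil1/Q(t)\rceil$. We use the complete graph and the root law
$$f_\rho\propto\delta_0+e^{-2t\rho}(\delta_\rho+\delta_{-\rho}).$$
Given $\Theta$, the outcomes $\rho$, $0$, $-\rho$ of $r_{ab}$ have probabilities proportional to $e^{\rho(\theta_{ab}-2t)}$, $1$, $e^{\rho(-\theta_{ab}-2t)}$.

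Let $R^{ab}$ be the matrix in which $r_{ab}=\rho$ and all other pairs tie. Let $E_{ab}$ be the event that $\theta_{ab}>2t$ while every other pair of scores differs by less than $2t$. As $\rho\to\infty$, $\mathbb P(R=R^{ab}\mid\Theta)$ tends almost surely to $1_{E_{ab}}$.

The event $E_{ab}$ holds if $\theta_a$ and $-\theta_b$ lie in $(t,t+1/t)$ and all other scores lie in $(-t+1/t,\,t-1/t)$. Since $Q(t\pm1/t)/Q(t)\to e^{\mp1}$,
$$A^2\,\mathbb P(E_{ab})\ge A^2\big(Q(t)-Q(t+1/t)\big)^2\big(1-2Q(t-1/t)\big)^{A-2}\xrightarrow[t\to\infty]{}(1-e^{-1})^2e^{-2e}>10^{-3}.$$
Fix $\ell$ large. By dominated convergence, as $\rho\to\infty$,
$$\mathbb P(R=R^{ab})\to\mathbb P(E_{ab}),\qquad m_{ab}(R^{ab})\to\mathbb E[\theta_{ab}\mid E_{ab}]>2t.$$
We can thus fix a finite $\rho$ such that $\mathbb P(R=R^{ab})\ge10^{-3}A^{-2}$ and $m_{ab}(R^{ab})\ge2t$. By symmetry, this holds for all $a\ne b$. Projecting on $(e_a-e_b)/\sqrt2$ gives
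$$\|m(R^{ab})-m(R^{ba})\|\ge4t/\sqrt2=\ell+1/\ell.$$

However, $\Delta(R^{ab},R^{ba})=1$. For an $\ell$-Lipschitz-resilient estimator, the distances $\|\widehat\Theta-m\|$ at these two matrices therefore sum to at least $1/\ell$. Their squares sum to at least $1/(2\ell^2)$. Summing over unordered pairs,
$$\mathrm{Exc}(\widehat\Theta)\ge\frac1A\binom A2\frac{10^{-3}}{A^2}\cdot\frac1{2\ell^2}\ge\frac{10^{-3}}{8\ell^2A}.$$
Finally, $t^2/2=\ell^2/16+O(1)$, so $A=O(\ell e^{\ell^2/16})$. ∎

## D Proof of Theorem 3

Set $t=\ell+1$ and $\delta=e^{-64t^2}$. All estimates below hold once $\ell$ exceeds a universal constant. We have $\Phi_f(t)\ge\Phi_f(\ell)\ge64t^2$. Hence, for any compared pair with $\theta_{bd}\ge t$,
$$\mathbb P(r_{bd}\le0\mid\Theta)=\int_{r\le0}e^{r\theta_{bd}-\Phi_f(\theta_{bd})}f(dr)\le\delta.\tag{4}$$
Let $N=\lceil e^{8t^2}\rceil$ and $A=N+2$. Take the star with center $u$ and leaves $a,b_1,\dots,b_N$. Let $E$ be the event that $r_{au}>0$ and $r_{ub_i}>0$ for all $i$.

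Consider scores with $\theta_a\ge6t+1$, $\theta_u\in[5t,5t+1]$ and $\max_i\theta_{b_i}\le4t$. Since $NQ(4t)\to0$, they have probability at least $e^{-61t^2/2-O(t)}$. Given such scores, (4) shows that $E$ fails with probability at most $(N+1)\delta\to0$. Thus
$$\mathbb P(E,\ \theta_a>t)\ge2e^{-31t^2}.$$

If $E$ holds and $\theta_a\le t$, then one of the following occurs:

1. All the $\theta_{b_i}$ are at most $3t$.
2. We have $\theta_u\ge2t$, so that $\theta_{ua}\ge t$, and yet $r_{ua}<0$.
3. The highest-scoring $b_i$ has $\theta_{b_iu}\ge t$, and yet $r_{b_iu}<0$.

By (4), $\mathbb P(E,\ \theta_a\le t)\le e^{-NQ(3t)}+2\delta\le3\delta$. Since $E$ is determined by $R$, the Cauchy-Schwarz inequality gives
$$\mathbb E(m_a(R)-\ell)_+\ge\mathbb E[(\theta_a-\ell)1_E]\ge2e^{-31t^2}-\sqrt{3\delta(1+\ell^2)}\ge e^{-31t^2}.$$

Let $R^-$ be $R$ without the comparison between $a$ and $u$. It is a sample of the model on the smaller graph, and $m_a(R^-)=0$. If $\widehat\Theta$ is $\ell$-Lipschitz-resilient, then
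$$(m_a(R)-\ell)_+\le|m_a(R)-\widehat\theta_a(R)|+|\widehat\theta_a(R^-)-m_a(R^-)|.$$
Taking expectations yields $e^{-31t^2}\le2\sqrt{A\,\mathrm{Exc}(\widehat\Theta)}$. Hence $\mathrm{Exc}(\widehat\Theta)\ge e^{-62t^2}/(4A)\ge e^{-72\ell^2}$. ∎

## E Proofs on Convexity and Monotonicity

We start with two observations. First, the minimizer $x$ of a convex model satisfies $x_a=\sum_b\psi_{ab}$. Here $\psi_{ab}=-\psi_{ba}$ is minus a subgradient of $\lambda(r_{ab},\cdot)$ at $x_{ab}$, and $\psi_{ab}=0$ for pairs absent from the loss. Consequently, for every $S\subset\mathcal A$,
$$x(S)=\sum_{a\in S,\ b\notin S}\psi_{ab}.\tag{5}$$

Second, let $\widetilde\Theta$ be $\Theta$ with its average subtracted on each connected component of $\mathcal C$. These averages are centered and independent of $(\widetilde\Theta,R)$. Hence $m(R)=\mathbb E[\widetilde\Theta\mid R]$, and every estimator satisfies
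$$\mathbb E\|\widehat\Theta-\widetilde\Theta\|^2=\mathbb E\|\widehat\Theta-m\|^2+\mathbb E\|m-\widetilde\Theta\|^2.\tag{6}$$

### Proof of Theorem 4

Let $\varepsilon$ be the excess error. Set $n=\lfloor4\ell^2\rfloor+1$, $A=2n^2\le50\ell^4$ and $p_0=Q(3/\sqrt2)\,Q(2\sqrt2)$. It suffices to derive a contradiction from $A(\varepsilon+2\nu^2)<p_0$.

*Step 1: some comparison value is strong.* Take two stars $S$ and $S'$ with $n^2$ vertices each, and join their centers $u$ and $v$. Every vertex is within distance 2 of $u$. Summing the $y$ values along paths to $u$ and centering therefore estimates $\widetilde\Theta$ with mean-square error at most $2A\nu^2$. The posterior mean does at least as well, so (6) gives $\mathbb E\|\widehat\Theta-\widetilde\Theta\|^2<p_0$.

The variables $\theta_{uv}$ and $\widetilde\theta(S)=(\theta(S)-\theta(S'))/2$ are jointly Gaussian, centered and positively correlated, with variances $2$ and $n^2/2$. Upper-tail events of such a pair are positively correlated, by Slepian's inequality. So
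$$\mathbb P\big(\theta_{uv}\ge3,\ \widetilde\theta(S)\ge2n\big)\ge p_0.$$
By Markov's inequality, some outcome in this event also has $\|\widehat\Theta-\widetilde\Theta\|\le1$. For that outcome, $\widehat\theta_{uv}\ge3-\sqrt2\ge1$, and (5) gives $\psi_{uv}=\widehat\theta(S)\ge n$. Let $r^*$ be its value of $r_{uv}$. Since subgradients are monotone, in any comparison matrix on $\mathcal A$,
$$r_{ab}=r^*\quad\Longrightarrow\quad x_{ab}\ge1\ \text{ or }\ \psi_{ab}\ge n.\tag{7}$$

*Step 2: a strong comparison breaks resilience.* Now take two stars $S$ and $S'$ with only $n$ vertices each and centers $u$ and $v$, leaving the other alternatives uncompared. Set $r_{au}=r_{uv}=r_{vb}=r^*$ for all leaves $a$ of $S$ and $b$ of $S'$. Let $x$ be the estimate. By symmetry and uniqueness, $x_v=-x_u$.

We claim that $x(S)\ge n/2$. If $\psi_{uv}\ge n$, this follows from (5). Otherwise, (7) gives $x_u\ge1/2$. By (7) again, each leaf $a$ of $S$ has either $x_a\ge x_u+1$ or $x_a=\psi_{au}\ge n$. This proves the claim.

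After the edge $\{u,v\}$ is deleted, the new estimate $x'$ satisfies $x'(S)=0$ by (5). Hence $\|x-x'\|\ge\sqrt n/2>\ell$, a contradiction. ∎

### Proof of Theorem 5

Write $K=3J$ and $w_j=2^j$, so that $w_jt_j=K$. For $x^j$, relation (5) holds on the forest with $|\psi_{ab}|\le w_j$, and $\psi_{ab}=w_j\,\mathrm{sign}(y_{ab}-x^j_{ab})$ whenever $y_{ab}\ne x_{ab}^j$. Primes refer to a second matrix $R'$, and we drop the index $j$ when it is fixed.

*Monotonicity.* Let $R\le_aR'$, so that the two forests coincide. Suppose that $S=\{b:x'_b<x_b\}$ contains $a$. On a forest edge from $b\in S$ to $d\notin S$, we have $x'_{bd}<x_{bd}$. We also have $y'_{bd}\ge y_{bd}$, since $d\neq a$. So $\psi'_{bd}\ge\psi_{bd}$, and (5) gives $x'(S)\ge x(S)$, a contradiction. Each $x^j$ is thus increasing. So is $G^J$, because the median is non-decreasing in each argument.

*Resilience.* Adding an edge to a graph adds at most one edge to its minimum spanning forest and removes at most one. Hence one edit either changes at most one value on $\mathcal F$, or adds and removes at most two edges of $\mathcal F$ in total.

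For one edit, apply (5) to $S=\{b:x'_b>x_b\}$. Unchanged edges leaving $S$ have $\psi'\le\psi$, and the other edges contribute at most $2w_j$ to $x'(S)-x(S)$. The same argument applies with $R$ and $R'$ exchanged. Summing over edits,
$$\|x^j(R)-x^j(R')\|_1\le4w_j\,\Delta(R,R').$$
Fix $a$, and set $d_j=|G^j_a(R)-G^j_a(R')|$ and $s_j=|x^j_a(R)-x^j_a(R')|$. The definition of $G^j$ gives $d_j\le\max(s_j,d_{j-1})$ and $d_j\le d_{j-1}+6t_j$. If $d_j>d_{j-1}$, then $d_j\le s_j$. So $d_j^2-d_{j-1}^2\le12t_js_j$ in all cases. Summing over $a$ and $j$,
$$\|G^J(R)-G^J(R')\|^2\le48KJ\,\Delta(R,R')=144J^2\Delta(R,R').$$

*Accuracy at one scale.* Fix $j\ge1$, and set $t=t_j/2$, $z=\widetilde\Theta-x$ and $\phi_a=\min\{(z_a-t)_+,\,t\}$. On an edge $e=ab$ of $\mathcal F$,
$$y_e-x_e=z_e+\nu\xi_e,\qquad\phi_ez_e\ge0,\qquad|\phi_e|\le|z_e|.$$
If $|z_e|>\nu|\xi_e|$, then $\phi_e\psi_e=w|\phi_e|$. Otherwise $|\phi_e|\le\nu|\xi_e|$. In both cases, $\phi_e\psi_e\ge w|\phi_e|-2w\nu|\xi_e|$. Since $\langle\phi,x\rangle=\sum_e\phi_e\psi_e$,
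$$t^2\,\#\{a:z_a>2t\}\le\sum_a\phi_a(z_a-t)\le\sum_a\phi_a(\widetilde\theta_a-t)-w\sum_e|\phi_e|+2w\nu\sum_e|\xi_e|.$$
Integrating over the level sets of $\phi$ bounds the first two terms on the right by $tW$, where
$$W=\max_{S\subset\mathcal A}\big\{\widetilde\theta(S)-t|S|-w|\partial S|\big\}$$
and $\partial S$ is the set of forest edges leaving $S$.

The maximum splits as $W=\sum_VW_V$ over the vertex sets $V$ of the trees of $\mathcal F$. In $W_V$, the choice $S=V$ can be omitted because its value is negative. Since $\widetilde\theta(S)$ is a centered Gaussian of variance at most $|S|$, we have $\mathbb Ee^{2t(\widetilde\theta(S)-t|S|)}\le1$. Each set of edges of a tree is the boundary of exactly two vertex sets, and $2tw=K$. Therefore
$$\mathbb Ee^{2tW_V}\le2(1+e^{-K})^{|V|-1}-1\le(1+e^{-K})^{2|V|}.$$
Jensen's inequality gives $t\,\mathbb EW\le Ae^{-K}$. The forest has fewer than $A$ edges, and $-z$ has the same law as $z$. Hence
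$$\mathbb E\,\#\{a:|x^j_a-\widetilde\theta_a|>t_j\}\le8AK^{-2}4^j\big(e^{-K}+2^{j+1}\nu\big).\tag{8}$$

*Combining the scales.* Set $x^0=0$ and $t_0=K$. We always have $|G^J_a|\le3K$. There are three cases.

1. If $|x^j_a-\widetilde\theta_a|\le t_j$ for all $0\le j\le J$, then $|x^j_a-x^{j-1}_a|\le3t_j$ for all $j\ge1$. By induction $G^J_a=x^J_a$, and the squared error is at most $t_J^2$.
2. If this holds for $j=0$ but fails for some $j\ge1$, the squared error is at most $16K^2$.
3. If $|\widetilde\theta_a|>K$, the squared error is at most $16\widetilde\theta_a^2$. Since $\widetilde\theta_a$ is Gaussian with variance at most 1, this case contributes $O(e^{-K})$ in expectation.

By (6) and (8),
$$\mathrm{Exc}(G^J)\le9J^24^{-J}+128\sum_{j=1}^J4^j\big(e^{-3J}+2^{j+1}\nu\big)+O(e^{-3J}).$$
Since $e^3>16$, this is at most $C_0(J^24^{-J}+8^J\nu)$. ∎
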